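\documentclass[preprint,12pt]{elsarticle}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\begin{frontmatter}

\title{Sharp Lower Bounds on the Input Gains of Split Lyapunov--Krasovskii Functionals for Bilinear Impulsive Time-Delay Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Criteria for integral input-to-state stability (iISS) of impulsive time-delay systems use functionals that split into a function of the current state and a part unaffected by impulses. We ask how small their input gain can be for bilinear systems in which the input multiplies a delayed state. No differentiability, homogeneity or time invariance of the functional is assumed. When such a system is uniformly iISS over a standard dwell-time class, it has a linear gain, yet the gain of every split functional is superlinear. If the delayed bilinear term detects the input injected by the impulses, a gain shared by flow and impulses must be at least quadratic, so the gain in K.~Zhang's criteria has optimal order. With a separate flow gain and no linear delayed feedback, every exponent above one is attained, but under an instability condition for constant inputs no gain $s^{1+o(1)}$ is. Our main theorem treats an irreducible linear delay loop around a Hurwitz matrix that satisfies an $L^p$ small-gain condition for some $p$ and some norm. The infimum of the flow exponents of functionals with positive decay rate is then the H\"older conjugate of the supremum of these $p$. A delayed oscillator realizes every threshold in $(1,2)$. Three-dimensional polynomial systems with linear iISS gain can have an arbitrarily large threshold, or no split functional with positive decay rate.
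\end{abstract}

\begin{keyword}
Impulsive systems \sep time-delay \sep integral input-to-state stability \sep Lyapunov--Krasovskii functional \sep optimal gain \sep $L^p$ small-gain condition.
\end{keyword}
\end{frontmatter}

\section{Introduction}

An impulse changes the current state of a time-delay system and leaves its history intact. Lyapunov--Krasovskii analysis of impulsive systems therefore works with \emph{split} functionals $V=V_1+V_2$, where $V_1$ depends on the current state and $V_2$ stays continuous across jumps. This structure underlies the criteria of \cite{LLX,SW}, their extension to delay-dependent impulses by Zhang \cite{Z}, and the later average dwell-time criterion of Zhang and Braverman \cite{ZB}. Progress along this line has concerned the admissible impulses and impulse times.

Integral input-to-state stability (iISS), due to Sontag \cite{S} and carried over to impulsive systems in \cite{HLT}, bounds the state in terms of $\int\gamma(\|w\|)$, where $w$ is the input. The growth of the gain $\gamma$ decides which tall, narrow input pulses the estimate covers. For bilinear delay systems, the functionals of \cite{Z}, which build on \cite{PJ,LLX}, give a quadratic gain. The Lyapunov characterizations of iISS in \cite{CGP,WLR} do not say whether a better split functional exists, since they impose neither a splitting nor a gain. For abstract bilinear systems, iISS estimates are obtained in \cite{MI,HJS}, and the latter work uses complementary Young functions. There the state space is fixed in advance. Likewise, for a functional equivalent to the $p$th power of the norm of $\R^n\times L^p$, H\"older's inequality suggests the gain $s^{p/(p-1)}$. A split functional, however, may be nonsmooth and time-varying and may grow at any rate. We know of no lower bound that covers the whole class.

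This paper proves such bounds, together with matching constructions. For the bilinear systems of \cite{Z}, and under explicit nondegeneracy conditions, the quadratic gain is optimal as long as flow and impulses share one gain. Separating the two gains lowers the flow gain to $s^{1+\varepsilon}$, with dwell-time conditions independent of $\varepsilon$, but not to $s^{1+o(1)}$ (Theorems \ref{th:lower} and \ref{th:upper}). Our main result, Theorem \ref{th:main}, gives the exact threshold for functionals with positive decay rate when an irreducible linear delay loop satisfying a small-gain condition is present. Quadratic functionals are known to correspond to scaled $L^2$ small-gain conditions \cite{ZKT}. We show that an \emph{arbitrary} split functional with a small input gain forces an $L^p$ small-gain condition with a large $p$. These are limits of the method: the systems themselves have linear gain whenever they are uniformly iISS over one of the classes used in \cite{Z}.

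Section \ref{s2} formulates the problem. Section \ref{s3} derives two necessary conditions on split functionals, and Section \ref{s4} applies them to bilinear systems. Section \ref{s5} contains three examples, and Section \ref{s6} concludes.

\section{Preliminaries}\label{s2}

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$, the $\ell^1$ norm is $\|\cdot\|_1$, and $e_1,e_2,\dots$ are the coordinate vectors. Other norms are written $|\cdot|$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The space $\mathcal{PC}$ of piecewise right-continuous functions $[-\tau,0]\to\R^n$ carries the supremum norm $\|\cdot\|_\tau$, and $x_t(s)=x(t+s)$. We put $p'=p/(p-1)$, with $\infty'=1$. We write $\chi(s)\gtrsim s^q$ if $\liminf_{s\to\infty}\chi(s)/s^q>0$. The letter $K$ denotes positive constants that may change from line to line.

\subsection{Problem Formulation}
We study the system
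\begin{equation}\label{sys}
\begin{cases}
\dot x(t)=f(x(t),x(t-r),w(t)), & t\ne t_k,\\
\Delta x(t)=Dx(t^-)+Ex(t-d)+Fw(t^-), & t=t_k,
\end{cases}
\qquad x_{t_0}=\varphi\in\mathcal{PC},
\end{equation}
with $x\in\R^n$, a piecewise right-continuous input $w\in\R^m$, delays $r,d>0$, and any memory length $\tau\ge\max\{r,d\}$. The first equation is called the \emph{flow}. We assume that $f$ is smooth, that solutions exist for all future times, and that $f(x,y,0)=Ax+B_0y$. The principal case is the bilinear one,
\begin{equation}\label{bil}
f(x,y,w)=Ax+B_0y+\sum_{i=1}^m w_i(A_ix+B_iy)+Cw .
\end{equation}
For $B_0=0$ this is the class treated in \cite[Section 4]{Z}. The classes $\ell_{\inf}(\delta)$, $\ell_{\sup}(\delta)$ and $\ell_{\rm all}$ consist of the increasing sequences $t_k\to\infty$ whose gaps $t_k-t_{k-1}$ are at least $\delta$, at most $\delta$, and unrestricted, respectively.

\begin{definition}[\cite{LLX,Z}]
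System \eqref{sys} is uniformly iISS over a class $\ell$, with gain $\gamma\in\mathcal K_\infty$, if there are $\alpha\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ such that every solution, for every sequence in $\ell$, satisfies
\[
\alpha(\|x(t)\|)\le\beta(\|\varphi\|_\tau,t-t_0)+\int_{t_0}^t\gamma(\|w(s)\|)\dd s+\sum_{t_0<t_k\le t}\gamma(\|w(t_k^-)\|).
\]
\end{definition}

\begin{definition}\label{def:split}
Let $V_1:\R^+\times\R^n\to\R^+$ be continuous. Let $V_2:\R^+\times\mathcal{PC}\to\R^+$ be such that $t\mapsto V_2(t,x_t)$ is continuous for every piecewise right-continuous path $x$. Then $V(t,\phi)=V_1(t,\phi(0))+V_2(t,\phi)$ is a \emph{split functional} with rate $\mu\in\R$ and flow gain $\chi\in\mathcal K_\infty$ if, for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$ and all arguments,
\begin{itemize}
\item[(i)] $\alpha_1(\|x\|)\le V_1(t,x)\le\alpha_2(\|x\|)$ and $V_2(t,\phi)\le\alpha_3(\|\phi\|_\tau)$;
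\item[(ii)] $\mathrm D^+V\le(\chi(\|w\|)-\mu)V+\chi(\|w\|)$, where $\mathrm D^+$ is the upper right derivative along the flow.
\end{itemize}
It has impulse gain $\chi_d\in\mathcal K_\infty$ if also, for some $\rho_1,\rho_2\ge0$,
\begin{itemize}
\item[(iii)] $V_1\big(t,(I+D)\phi(0)+E\phi(-d)+Fw\big)\le\rho_1V_1(t,\phi(0))+\rho_2\sup_sV_1(t+s,\phi(s))+\chi_d(\|w\|)$.
\end{itemize}
\end{definition}

With $\chi_d=\chi$, these are the hypotheses common to Theorems 1--3 of \cite{Z}. That paper requires $V_1$ to be continuous along continuous paths. This amounts to joint continuity, because a convergent sequence in $\R^+\times\R^n$ has, after a small change of its times, a subsequence lying on such a path. Our problem is to find the least possible growth of $\chi$.

We use two consequences of (ii). On an interval where $x$ solves the flow with $w=0$, the function $e^{\mu t}V(t,x_t)$ is nonincreasing. On an interval starting at $a$ where $x$ solves the flow with a constant input $w$,
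\begin{equation}\label{growth}
1+V(t,x_t)\le\big(1+V(a,x_a)\big)\,e^{(|\mu|+\chi(\|w\|))(t-a)} .
\end{equation}

\section{Necessary Conditions on Split Functionals}\label{s3}

Both results in this section rest on one observation. Without input, $e^{\mu t}V_2$ can increase only by as much as $e^{\mu t}V_1$ decreases. A short spike in the history therefore leaves only a small value in $V_2$. The first result lets the input act on such a spike one delay later.

\begin{theorem}\label{th:spike}
For every split functional there is $R>0$ with the following property. Let $a>0$, $y\in\R^n$, $w\in\R^m$ and $\sigma\in(0,r)$. Let $N\ge V_1(a,y)+\chi(\|w\|)$ be a positive integer, and put $h=\sigma/N$. Then, for some $\theta\in[0,\sigma-h]$, the solution of
\begin{equation}\label{xi}
\dot\xi(t)=f\big(\xi(t),e^{A(\theta+t)}y,w\big),\qquad \xi(0)=0,
\end{equation}
satisfies $\|\xi(t)\|\le R$ on $[0,h]$.
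\end{theorem}

\begin{proof}
Put $v(t)=e^{\mu t}V_1(a+t,e^{At}y)$. The $N$ differences $v(ih)-v(ih+h)$, $0\le i<N$, have sum at most $v(0)\le N$. Hence $v(\theta)-v(\theta+h)\le1$ for some $\theta=ih$.

Define a path by $x(a+t)=e^{At}y$ for $t\in[\theta,\theta+h)$, by $x=0$ at all other times before $b=a+\theta+r$, and by $x(b+t)=\xi(t)$ for $t\in[0,h]$. By (i) and continuity, $V_2=0$ when the spike begins. During the spike the delayed state is zero, so $x$ solves the unforced flow. When the spike ends, we therefore have
\[
e^{\mu(\theta+h)}V_2\le v(\theta)-v(\theta+h)\le1 .
\]
At that instant $x$ drops to zero and $V_2$ does not jump, so $V\le e^{|\mu|r}$. The path then solves the flow with zero input until $b$, and with input $w$ until $b+h$. These two intervals have total length $r$, and $h\chi(\|w\|)\le r$. By \eqref{growth},
\[
\alpha_1(\|\xi(t)\|)\le(1+e^{|\mu|r})\,e^{(|\mu|+1)r},\qquad 0\le t\le h. \qedhere
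\]
\end{proof}

The second result uses a train of spikes. Define the \emph{loop operator}
\[
(Gu)(t)=\int_0^te^{A(t-s)}B_0u(s)\dd s .
\]
Call a convex even function $P:\R^n\to\R^+$ with $P(0)=0$ \emph{$\vartheta$-contractive} if
\begin{equation}\label{contr}
\int_0^TP(Gu)\dd t\le\vartheta\int_0^TP(u)\dd t\qquad\text{for all $T>0$ and all step functions $u$.}
\end{equation}

\begin{theorem}\label{th:chain}
Given a split functional with $\mu>0$, put $\vartheta=e^{-\mu r}$. There is a $\vartheta$-contractive $P$ such that, for every step function $u$ and every $T>0$, some $a>0$ and $y\in\R^n$ satisfy
\begin{equation}\label{cheap}
\|y-(Gu)(T)\|\le1,\qquad V_1(a,y)\le1+\alpha_2(1)+\int_0^TP(u)\dd t .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: eliminating $V_2$.} Let $a>0$ and $0<h<r$. Let $z_0=0$, and let $z_1,\dots,z_N$ solve $\dot z_i=Az_i+B_0z_{i-1}$ on $[0,h]$ with arbitrary initial values. Put $x(a+ir+t)=z_i(t)$ for $t\in[0,h)$ and $1\le i\le N$, and put $x=0$ elsewhere. Up to time $a+Nr+h$, this path solves the unforced flow between its jumps.

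The continuous nonnegative function $e^{\mu t}V_2(t,x_t)$ starts from zero and does not increase between spikes. During a spike it increases by at most the decrease of $e^{\mu t}V_1$. Summing over the spikes and using $e^{\mu h}\ge1$ gives
\begin{equation}\label{chain}
\sum_{i=1}^N\vartheta^{-i}\big[V_1(a+ir+h,z_i(h))-V_1(a+ir,z_i(0))\big]\le0 .
\end{equation}

\emph{Step 2: averaging.} The functions $S^{-1}\int_0^SV_1(a,\cdot)\dd a$ lie between $0$ and $\alpha_2(\|\cdot\|)$. Along some sequence $S\to\infty$ they converge, weak-$*$ in $L^\infty$ of every ball, to a function $U$ with the same bounds. A fixed shift of $a$ does not change the limit.

Let $\mathcal D$ be the set of smooth compactly supported probability densities on $\R^n$, and let $\bar\psi$ be the mean of $\psi\in\mathcal D$. Put
\[
\mathcal L(\psi,y)=-\int U(x)\,\mathrm{div}_x\big[\psi(x)(Ax+B_0y)\big]\dd x ,
\]
which is affine in $y$.

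Choose the $z_i(0)$ independently at random, with densities $\psi_i\in\mathcal D$. Then $z_i(h)=e^{Ah}z_i(0)+\eta_i(h)$, where $\eta_i$ is independent of $z_i(0)$, $\eta_i(0)=0$ and $\dot\eta_i(0)=B_0z_{i-1}(0)$. Thus $z_i(h)$ has density
\[
\psi_i^h(x)=e^{-h\,\mathrm{tr}A}\;\mathbb E\,\psi_i\big(e^{-Ah}(x-\eta_i(h))\big).
\]
This density is smooth in $(h,x)$ and supported in a fixed ball. Its $h$-derivative at $h=0$ is $-\mathrm{div}[\psi_i(Ax+B_0\bar\psi_{i-1})]$, where $\bar\psi_0:=0$. Taking expectations in \eqref{chain} and averaging over $a$ gives $\sum_i\vartheta^{-i}\int U(\psi_i^h-\psi_i)\le0$. Dividing by $h$ and letting $h\to0$, we obtain
\begin{equation}\label{chain2}
\sum_{i=1}^N\vartheta^{-i}\mathcal L(\psi_i,\bar\psi_{i-1})\le0 .
\end{equation}

\emph{Step 3: a convex function.} Let $Q(y)$ be the supremum of the sum in \eqref{chain2} over all $N\ge0$ and $\psi_1,\dots,\psi_N\in\mathcal D$, now with $\bar\psi_0:=y$. It is a supremum of affine functions, including the zero function, so it is convex and nonnegative. By \eqref{chain2}, $Q(0)=0$. Separating the first term of the sum shows that
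\begin{equation}\label{dp}
\mathcal L(\psi,y)+Q(\bar\psi)\le\vartheta Q(y)\qquad(\psi\in\mathcal D,\ y\in\R^n).
\end{equation}
Every vector is the mean of some $\psi\in\mathcal D$, so \eqref{dp} with $y=0$ shows that $Q$ is finite.

\emph{Step 4: integration.} Let $0<\varepsilon\le1$. Let $X$ have a density in $\mathcal D$ with mean zero and with support so small that $\|e^{At}X\|\le\varepsilon$ on $[0,T]$. The density $\psi^t\in\mathcal D$ of $e^{At}X+(Gu)(t)$ has mean $(Gu)(t)$. Away from the jumps of $u$ we have $\frac{\mathrm d}{\mathrm dt}\int U\psi^t=\mathcal L(\psi^t,u(t))$. Hence \eqref{dp} yields
\begin{equation}\label{diss}
\int U\psi^T\dd x+\int_0^TQ(Gu)\dd t\le\alpha_2(\varepsilon)+\vartheta\int_0^TQ(u)\dd t .
\end{equation}
Drop the first term and let $\varepsilon\to0$. Applying the result to $u$ and $-u$ shows that $P(y)=Q(y)+Q(-y)$ is $\vartheta$-contractive. Finally, $\int U\psi^T$ is a limit of averages of $V_1(a,y)$ over $a>0$ and $y\in\operatorname{supp}\psi^T$. So \eqref{diss} with $\varepsilon=1$ gives \eqref{cheap}.
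\end{proof}

\begin{remark}
Neither theorem uses (iii) or any assumption on the impulse times. Their consequences therefore persist under every refinement of the dwell-time conditions, including conditions of the type in \cite{ZB}. The function $Q$ is a version of Willems' available storage \cite{W}.
\end{remark}

\section{Optimal Gains for a Class of Bilinear Systems}\label{s4}

Throughout this section $f$ is given by \eqref{bil}. We first record the gain that the systems actually have. The proof adapts the variation-of-constants argument for bilinear systems used in \cite{MI,HJS}.

\begin{theorem}\label{th:true}
If system \eqref{sys} is uniformly iISS over $\ell_{\inf}(\delta)$, $\ell_{\sup}(\delta)$ or $\ell_{\rm all}$, then it is uniformly iISS over the same class with gain $\gamma(s)=s$.
\end{theorem}

\begin{proof}
Restart the unforced system at any time $s$. The remaining impulse times form a sequence of the same class, except that in $\ell_{\inf}(\delta)$ the first one may come early. In that case restart at this impulse, at the cost of a bounded factor. By linearity, the solution operators from $s$ to $t$ are uniformly bounded, and their norms tend to zero uniformly as $t-s\to\infty$. Iteration bounds them by $Ke^{-\lambda(t-s)}$ for some $\lambda>0$.

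Put $J(t)=\int_{t_0}^t\|w\|+\sum_{t_0<t_k\le t}\|w(t_k^-)\|$ and $v(t)=e^{\lambda(t-t_0)}\|x_t\|_\tau$. The input terms in the flow have norm at most $K\|w\|(1+\|x_t\|_\tau)$. Variation of constants gives
\[
v(t)\le K\|\varphi\|_\tau+Ke^{\lambda(t-t_0)}J(t)+K\int_{t_0}^t\|w(s)\|v(s)\dd s .
\]
By Gronwall's inequality, $\|x(t)\|\le K\big(e^{-\lambda(t-t_0)}\|\varphi\|_\tau+J(t)\big)e^{KJ(t)}$. Therefore
\[
\ln(1+\|x(t)\|)\le Ke^{-\lambda(t-t_0)}\|\varphi\|_\tau+2KJ(t),
\]
and division by $2K$ gives the claim.
\end{proof}

Some of the lower bounds require that a constant input excite an unstable mode which the delayed bilinear term detects:
\begin{itemize}
\item[(U)] There are $\bar w\in\R^m$, $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta>0$, and $v\in\mathbb C^n$ such that $\Xi(\zeta)v=0$ and $B_jv\ne0$ for some $j\ge1$. Here $\Xi(z)=zI-A-\sum_i\bar w_iA_i-e^{-zr}(B_0+\sum_i\bar w_iB_i)$.
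\end{itemize}

\begin{theorem}\label{th:lower}
Suppose that $B_j\ne0$ for some $j\ge1$. Every split functional, of any rate, has the following properties.
\begin{itemize}
\item[(a)] $\chi(s)/s\to\infty$ as $s\to\infty$.
\item[(b)] If $B_jF\ne0$ for some $j\ge1$ and (iii) holds, then $s_1s_2\le K(\chi(s_1)+\chi_d(s_2))$ for all large $s_1,s_2$. In particular, $\chi_d=\chi$ forces $\chi(s)\gtrsim s^2$.
\item[(c)] If (U) holds, then $\chi(s)\gtrsim s^q$ for some $q>1$.
\end{itemize}
\end{theorem}

\begin{proof}
For $j\ge1$ and $\eta>0$, consider the cone $\Gamma=\{y:\|B_jy\|\ge\eta\|y\|\}$. Fix $\sigma\in(0,r)$ such that $\|B_j(e^{At}-I)\|\le\eta/2$ on $[0,\sigma]$. Apply Theorem \ref{th:spike} with $y\in\Gamma$, $w=se_j$ and $N=\lceil V_1(a,y)+\chi(s)\rceil$. Since $\|\xi\|\le R$, equation \eqref{xi} reads $\dot\xi=sB_je^{A(\theta+t)}y+O(1+s+\|y\|)$. Thus
\[
R\ge\|\xi(h)\|\ge\frac\sigma N\Big(\frac\eta2\,s\|y\|-K(1+s+\|y\|)\Big).
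\]
Absorbing the lower-order terms, we find $K_\Gamma$ such that
\begin{equation}\label{young}
s\|y\|\le K_\Gamma\big(V_1(a,y)+\chi(s)\big)\qquad\text{for }a>0,\ y\in\Gamma,\ \min\{s,\|y\|\}\ge K_\Gamma .
\end{equation}

(a) Choose $\Gamma\ne\{0\}$, fix a large $y\in\Gamma$, and let $s\to\infty$. We get $\liminf\chi(s)/s\ge\|y\|/K_\Gamma$, and $\|y\|$ can be arbitrarily large.

(b) Take a unit vector $v$ with $B_jFv\ne0$ and a cone $\Gamma$ containing $Fv$. Condition (iii) with $\phi=0$ gives $V_1(a,s_2Fv)\le\chi_d(s_2)$. Now apply \eqref{young}.

(c) We first note a consequence of \eqref{young}. Suppose that, for some cone $\Gamma$ as above, some $p>1$ and some $L>0$,
\begin{equation}\label{poly}
\text{every large $\Lambda$ admits $a>0$ and $y\in\Gamma$ with $\|y\|\ge\Lambda$ and $V_1(a,y)\le L\Lambda^p$.}
\end{equation}
Choosing $\Lambda^{p-1}=s/(2K_\Gamma L)$ in \eqref{young} gives $s\Lambda\le2K_\Gamma\chi(s)$. So \eqref{poly} implies $\chi(s)\gtrsim s^{p'}$.

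Now assume (U). Replacing $v$ by $\mathrm iv$ if necessary, we have $B_j\operatorname{Re}v\ne0$. The flow with input $\bar w$ has the real polynomial solution $\operatorname{Res}_{z=0}z^{-1}e^{zt}\Xi(z)^{-1}C\bar w$. Adding $\operatorname{Re}(e^{\zeta t}v)$ gives another solution $x$. Choose $T>0$ with $T\operatorname{Im}\zeta\in2\pi\mathbb Z$. As $k\to\infty$,
\[
x(kT)=e^{kT\operatorname{Re}\zeta}(\operatorname{Re}v+o(1)),\qquad V_1(kT,x(kT))\le Ke^{Kk},
\]
where the second estimate follows from \eqref{growth}. Taking the least $k$ with $e^{kT\operatorname{Re}\zeta}\|\operatorname{Re}v\|\ge2\Lambda$ proves \eqref{poly} for some $p>1$.
\end{proof}

For the class studied in \cite{Z}, parts (b) and (c) are sharp. We write $\nu_+=\max\{\nu,0\}$.

\begin{theorem}\label{th:upper}
Let $B_0=0$ and $p>1$. There is a split functional with $\chi(s)=K(s+s^{p'})$ and $\chi_d(s)=Ks^p$. Moreover, let $W\succ0$ and $\nu\in\R$ satisfy $A^TW+WA\preceq-2\nu W$. Let $m_1,m_2$ be the norms of $I+D$ and $E$ induced by $|x|=\sqrt{x^TWx}$. If
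\begin{equation}\label{dwell}
m_1+m_2e^{\nu_+\tau}<e^{\nu\delta},
\end{equation}
then the functional can be chosen so that, for some $\kappa>0$,
\begin{equation}\label{dwell2}
V_2(\phi)\le\kappa\sup_sV_1(\phi(s)),\qquad \rho_1+(\rho_2+\kappa)e^{\mu_+\tau}<e^{\mu\delta}.
\end{equation}
\end{theorem}

\begin{proof}
A pair $W,\nu$ always exists. Take $\mu<p\nu$ and $0<\varepsilon\le(p\nu-\mu)e^{-\mu r}$, and put
\[
V_1(x)=|x|^p,\qquad V_2(\phi)=\varepsilon\int_{-r}^0e^{\mu(s+r)}|\phi(s)|^p\dd s .
\]
With $x=\phi(0)$ and $y=\phi(-r)$, we have $\mathrm D^+V_2=\varepsilon e^{\mu r}|x|^p-\varepsilon|y|^p-\mu V_2$. Hence
\begin{equation}\label{DV}
\mathrm D^+V\le-\mu V-\varepsilon|y|^p+K\|w\|\,|x|^{p-1}(|x|+|y|+1).
\end{equation}
By Young's inequality, the right-hand side is at most $-\mu V+K(\|w\|+\|w\|^{p'})(V+1)$. This is (ii).

For $\theta\in(0,1)$, convexity gives (iii) with $\rho_1=\theta^{1-p}m_1^p$, $\rho_2=(1-\theta)^{1-p}(m_2^p+\varepsilon)$ and $\chi_d(s)=Ks^p$. We may take $\kappa=O(\varepsilon)$. For $a,b\ge0$, the infimum over $\theta$ of $\theta^{1-p}a^p+(1-\theta)^{1-p}b^p$ is $(a+b)^p$. So \eqref{dwell} yields \eqref{dwell2} if we choose first $\theta$, then $\mu$ close to $p\nu$, and then $\varepsilon$ small.
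\end{proof}

\begin{remark}
Inequality \eqref{dwell2} implies the dwell-time inequality of \cite[Theorem 1]{Z} when $\mu>0$, and that of \cite[Theorem 2]{Z} when $\mu<0$. Condition \eqref{dwell} does not involve $p$. Thus every flow exponent above one is available under the same condition on the impulses as the exponent two.
\end{remark}

\begin{remark}
Condition (U) cannot be deleted from Theorem \ref{th:lower}(c). Consider $\dot x_1=-x_1$, $\dot x_2=-x_2+wx_1(t-r)$, and put $\Phi(a)=e^{|a|}-1$ and $\varepsilon=e^{-r/2}/2$. For $s\ge0$ we have $s|a|\le\varepsilon\Phi(a)+s\ln(1+s/\varepsilon)$. Hence $\Phi(x_1)+|x_2|+\varepsilon\int_{-r}^0e^{(s+r)/2}\Phi(\phi_1(s))\dd s$ is a split functional with rate $1/2$ and flow gain $s\ln(1+s/\varepsilon)$.
\end{remark}

We now turn to systems with a linear delay loop, under the following assumption.
\begin{itemize}
\item[(L)] $A$ is Hurwitz, $B_0\ne0$, and the only subspaces of $\R^n$ invariant under both $A$ and $B_0$ are $\{0\}$ and $\R^n$.
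\end{itemize}
Let $\mathcal P$ be the set of $p\in[1,\infty)$ such that $|\cdot|^p$ is $\vartheta$-contractive for some norm $|\cdot|$ on $\R^n$ and some $\vartheta\in(0,1)$. In other words, $G$ has $L^p$ gain less than one in some norm. When $\mathcal P\ne\emptyset$, put
\[
p_*=\sup\mathcal P,\qquad q_*=p_*' .
\]
The next lemma converts an arbitrary contractive function into an element of $\mathcal P$. Its proof borrows the truncation argument of Marcinkiewicz interpolation and Rosier's idea of averaging over dilations \cite{R}.

\begin{lemma}\label{lem}
Assume (L) and $\mathcal P\ne\emptyset$, and let $0<\vartheta<1$.
\begin{itemize}
\item[(a)] If a nonzero $\vartheta$-contractive function is homogeneous of degree $p\ge1$, then $p\in\mathcal P$.
\item[(b)] $\mathcal P$ has no largest element. In particular, $p_*>1$.
\item[(c)] If $p_*<\infty$, every $\vartheta$-contractive $P$ satisfies $P(y)=O(\|y\|^p)$ as $\|y\|\to\infty$, for some $p\in(1,p_*)$.
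\end{itemize}
\end{lemma}

\begin{proof}
(a) Such a function is $|\cdot|^p$ for a seminorm $|\cdot|$ with kernel $Z\ne\R^n$. By \eqref{contr}, $Gu$ takes values in $Z$ for every constant $u\in Z$. Differentiation gives $e^{At}B_0Z\subset Z$ for $t\ge0$. The span $Z'\subset Z$ of these subspaces is $A$-invariant, and $B_0Z'\subset B_0Z\subset Z'$. By (L), $Z'=\{0\}$. So $B_0Z=\{0\}$, which means that $\|B_0y\|\le K|y|$.

Since $A$ is Hurwitz, it follows that $\int_0^T\|Gu\|^p\le K\int_0^T|u|^p$. Therefore $|\cdot|^p+\varepsilon\|\cdot\|^p$ is $(\vartheta+K\varepsilon)$-contractive. It is the $p$th power of a norm, and we take $\varepsilon$ small.

(b) Let $p_0\in\mathcal P$, with norm $|\cdot|$ and constant $\vartheta_0<1$. Let $\mathcal C\ne\R^n$ be a closed convex symmetric neighbourhood of $0$. Suppose that, for some $L>0$, $G$ maps step functions with values in $\mathcal C$ to functions with values in $L\mathcal C$. We claim that
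\begin{equation}\label{interp}
p>p_0\ \text{ and }\ \vartheta_0L^{p-p_0}<1\quad\Longrightarrow\quad p\in\mathcal P .
\end{equation}
Measure distances in $|\cdot|$. Given $\lambda>0$, split a step function as $u=u_1+u_2$, where $u_2(t)$ is a point of $\lambda\mathcal C$ nearest to $u(t)$. Then $\operatorname{dist}(Gu,L\lambda\mathcal C)\le|Gu_1|$, so
\[
\int_0^T\operatorname{dist}(Gu,L\lambda\mathcal C)^{p_0}\dd t\le\vartheta_0\int_0^T\operatorname{dist}(u,\lambda\mathcal C)^{p_0}\dd t .
\]
Integrating against $\lambda^{p-p_0-1}\dd\lambda$ shows that
\[
y\mapsto\int_0^\infty\operatorname{dist}(y,\lambda\mathcal C)^{p_0}\lambda^{p-p_0-1}\dd\lambda
\]
is $\vartheta_0L^{p-p_0}$-contractive. This function is finite, nonzero and homogeneous of degree $p$, so (a) proves \eqref{interp}. Now take for $\mathcal C$ the Euclidean unit ball, with $L=\int_0^\infty\|e^{At}B_0\|\dd t$. Then every $p$ slightly larger than $p_0$ lies in $\mathcal P$.

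(c) We may assume $P\not\equiv0$. Put $M(\lambda)=\sum_{i=1}^nP(\lambda e_i)$. By convexity and evenness, $M$ is nondecreasing, $P(y)\le M(\|y\|_1)$, and
\[
\bar p:=\limsup_{\lambda\to\infty}\frac{\ln M(\lambda)}{\ln\lambda}\in[1,\infty].
\]
By (b), it suffices to show that $\bar p$ is finite and belongs to $\mathcal P$.

\emph{Finiteness.} Let $\mathcal C_0$ be the set of $y$ with $P(\lambda y)=O(M(\lambda))$ as $\lambda\to\infty$. It is a convex symmetric neighbourhood of $0$. Suppose that $\mathcal C_0\ne\R^n$. By convexity, its closure $\mathcal C$ is not $\R^n$ either. If a step function $u$ has values in $\mathcal C_0$, then Jensen's inequality and \eqref{contr} give, for fixed $t\ge0$ and $h>0$,
\[
P\Big(\frac\lambda h\int_t^{t+h}Gu\Big)\le\frac1h\int_0^{t+h}P(\lambda u)=O(M(\lambda)).
\]
So these averages of $Gu$ lie in $\mathcal C_0$, and letting $h\to0$ gives $(Gu)(t)\in\mathcal C$. By approximation, the same holds for step functions with values in $\mathcal C$. Then \eqref{interp} with $L=1$ gives $p_*=\infty$, a contradiction. Hence $\mathcal C_0=\R^n$. In particular $M(2\lambda)=O(M(\lambda))$, and $\bar p<\infty$.

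\emph{Membership.} For an integer $k\ge2$, put $p_k=\bar p-1/k$ and
\[
S_k(\Lambda)=\int_1^\Lambda M(\lambda)\lambda^{-p_k-1}\dd\lambda .
\]
The definition of $\bar p$ and the monotonicity of $M$ show that $S_k$ is unbounded and $S_k(\Lambda)=O(\Lambda^{2/k})$. Consequently,
\begin{equation}\label{slow}
S_k(k\Lambda)\le k^{5/k}S_k(\Lambda/k)
\end{equation}
for arbitrarily large $\Lambda$. Otherwise iteration would give $S_k(\Lambda)\gtrsim\Lambda^{5/(2k)}$. Choose such a $\Lambda_k\ge k$ with $S_k(\Lambda_k)\ge k$, and put
\[
H_k(y)=\frac1{S_k(\Lambda_k)}\int_1^{\Lambda_k}P(\lambda y)\lambda^{-p_k-1}\dd\lambda .
\]
Each $H_k$ is $\vartheta$-contractive, $\sum_iH_k(e_i)=1$, and $H_k(y)\le1$ when $\|y\|_1\le1$. Fix such a $y$ and a number $t>0$. A change of variable gives
\[
t^{-p_k}H_k(ty)-H_k(y)=\frac1{S_k(\Lambda_k)}\Big(\int_{\Lambda_k}^{t\Lambda_k}-\int_1^t\Big)P(\lambda y)\lambda^{-p_k-1}\dd\lambda .
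\]
Once $1/k\le t\le k$, the first integral contributes at most $k^{5/k}-1$ in absolute value, by \eqref{slow}. The second contributes $O(1/k)$. Both tend to zero.

In particular, the convex functions $H_k$ are pointwise bounded on $\R^n$. A subsequence therefore converges locally uniformly \cite[Theorem 10.9]{Rock}. Its limit is nonzero, $\vartheta$-contractive and homogeneous of degree $\bar p$. By (a), $\bar p\in\mathcal P$.
\end{proof}

\begin{theorem}\label{th:main}
Assume (L), $\mathcal P\ne\emptyset$, and $B_j\ne0$ for some $j\ge1$.
\begin{itemize}
\item[(a)] For every $q>q_*$ there is a split functional with $\mu>0$ and $\chi(s)=K(s+s^q)$. It satisfies (iii) for some $\rho_1,\rho_2,\chi_d$.
\item[(b)] If $q_*>1$, or if (U) holds, then every split functional with $\mu>0$ has $\chi(s)\gtrsim s^q$ for some $q>q_*$.
\end{itemize}
In all cases, $q_*$ is the infimum of the numbers $q$ for which some split functional with $\mu>0$ has $\chi(s)=O(s^q)$ as $s\to\infty$.
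\end{theorem}

\begin{proof}
(a) Choose $p\in\mathcal P$ with $p>q'$, a corresponding norm $|\cdot|$ and constant $\vartheta$, and numbers $1<\theta_1<\theta_2<1/\vartheta$. Following \cite{W}, define
\[
V_1(x)=\sup_{T,u}\int_0^T\big(\theta_2|e^{At}x+(Gu)(t)|^p-|u(t)|^p\big)\dd t ,
\]
where $u$ ranges over step functions. If $u$ has $L^p$ norm $\omega$, Minkowski's inequality bounds the integral by $\theta_2(K|x|+\vartheta^{1/p}\omega)^p-\omega^p$. Since $\theta_2\vartheta<1$, $V_1$ is finite. It is convex and homogeneous of degree $p$, and the choice $u=0$ shows that it is positive definite. Its directional derivative $V_1'(x;v)$ is therefore subadditive in $v$ and at most $K|x|^{p-1}|v|$.

Restrict $u$ to equal $y$ on an initial interval, and let the length of this interval tend to zero. This gives
\[
V_1'(x;Ax+B_0y)\le|y|^p-\theta_2|x|^p .
\]
Put $V_2(\phi)=\theta_1\int_{-r}^0e^{\mu(s+r)}|\phi(s)|^p\dd s$, with $\mu\in(0,1]$ so small that $\mu V_1(x)\le(\theta_2-\theta_1e^{\mu r})|x|^p$. Then \eqref{DV} holds with $\varepsilon=\theta_1-1$. As before, we obtain the flow gain $K(s+s^{p'})$, and $s^{p'}\le s+s^q$. Since $V_1$ is comparable to $\|\cdot\|^p$, condition (iii) holds with $\chi_d(s)=Ks^p$ and large $\rho_1,\rho_2$.

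(b) If $q_*=1$ and (U) holds, apply Theorem \ref{th:lower}(c). Now let $q_*>1$, so that $p_*<\infty$. Let $P$ be given by Theorem \ref{th:chain}. By Lemma \ref{lem}(c), $P(y)=O(\|y\|^p)$ for some $p\in(1,p_*)$.

The span of the subspaces $e^{At}B_0\R^n$, $t\ge0$, is nonzero and invariant under $A$ and $B_0$, so it equals $\R^n$. Hence there are a constant $u_0$ and $T>0$ such that $y_0=(Gu_0)(T)$ satisfies $B_jy_0\ne0$. For large $\lambda$, \eqref{cheap} with $u=\lambda u_0$ gives points with $\|y-\lambda y_0\|\le1$ and $V_1(a,y)\le K\lambda^p$. Thus \eqref{poly} holds, and $\chi(s)\gtrsim s^{p'}$ with $p'>q_*$.

The last assertion follows from (a), (b) and Theorem \ref{th:lower}(a).
\end{proof}

For a scalar feedback channel, the threshold solves a single equation. For real $g\in L^1(0,\infty)$, let $\|g\|_{(p)}$ be the norm of convolution with $g$ on $L^p(0,\infty)$, or equivalently on $L^p(\R)$. We use the following classical facts \cite{H}: $\|g\|_{(p)}=\|g\|_{(p')}$, $\|g\|_{(1)}=\int|g|$, $\|g\|_{(2)}$ is the $H^\infty$ norm of the Laplace transform of $g$, and $\ln\|g\|_{(p)}$ is convex in $1/p$. As a supremum over test functions, $\|g\|_{(p)}$ is lower semicontinuous in $p$. By convexity it is then continuous on $[1,2]$.

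\begin{corollary}\label{cor}
Let $A$ be Hurwitz and $B_0=bc^T$, with $(A,b)$ controllable and $(c^T,A)$ observable. Put $g(t)=c^Te^{At}b$. Then (L) holds and $\mathcal P=\{p:\|g\|_{(p)}<1\}$. Suppose that $\|g\|_{(2)}<1$. If $\int|g|\le1$, then $q_*=1$. Otherwise $q_*$ is the unique $q\in(1,2)$ with $\|g\|_{(q)}=1$.
\end{corollary}

\begin{proof}
A common invariant subspace either lies in $\ker c^T$ or contains $b$. It is then $\{0\}$ by observability or $\R^n$ by controllability, which proves (L).

If $\|g\|_{(p)}<1$, Lemma \ref{lem}(a) applies to $|c^Ty|^p$ and gives $p\in\mathcal P$; its proof does not use $\mathcal P\ne\emptyset$. Conversely, let $|\cdot|^p$ be $\vartheta$-contractive for a norm $|\cdot|$, and let $v$ have least norm subject to $c^Tv=1$. Then $|y|\ge|v|\,|c^Ty|$ for all $y$. Using scalar step functions times $v$ in \eqref{contr} gives $\|g\|_{(p)}^p\le\vartheta$. The description of $q_*$ now follows from the facts listed above.
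\end{proof}

\begin{remark}
The threshold $q_*$ depends only on $A$ and $B_0$. It does not depend on the delays, on the impulses, or on the size of the nonzero matrix $B_j$.
\end{remark}

\section{Illustrative Examples}\label{s5}

\begin{example}
Consider the scalar system of \cite[Example 1]{Z}, in which $A=-1/2$, $B_0=0$, $A_1=1/2$, $B_1=1/3$, $F=[1/3\ \ 1/3]$ and $r=d=2/5$. Take $D=1/4$ and $E=1/5$.
\end{example}

It is shown in \cite{Z}, with a gain of quadratic growth, that this system is uniformly iISS over $\ell_{\inf}(1)$. Since $B_1F\ne0$, Theorem \ref{th:lower}(b) shows that no functional satisfying the hypotheses of \cite{Z} has a gain of lower order. With separate gains, Theorem \ref{th:upper} gives every flow exponent above one. Indeed, \eqref{dwell} holds with $\nu=1/2$, $\tau=2/5$ and $\delta=1$, because $\frac54+\frac15e^{1/5}<e^{1/2}$.

For $\bar w=(1,0)^T$, the characteristic equation $\zeta=e^{-\zeta r}/3$ has a positive root, so (U) holds. Thus no split functional has a flow gain of order $s(\ln s)^k$, for any $k$. By Theorem \ref{th:true}, the system nevertheless has a linear iISS gain.

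\begin{example}\label{ex2}
Consider the oscillator $\ddot z+2\dot z+z=(b_0+w(t))\,\dot z(t-r)$, with state $x=(z,\dot z)^T$ and any impulses of the form in \eqref{sys}. For every $q\in(1,2)$ there is $b_0\in(0,2)$ with $q_*=q$.
\end{example}

Corollary \ref{cor} applies with $g=(b_0/2)g_0$, where $g_0$ has Laplace transform $2s/(s+1)^2$. We have $\|g_0\|_{(2)}=1$, and we claim that $\|g_0\|_{(p)}>1$ for every $p>2$.

Suppose not. Testing on long truncations of periodic functions shows that convolution with $g_0$ is a contraction on $2\pi$-periodic functions in the $L^p$ norm. It fixes $\cos t$ and maps $\cos3t$ to $\frac9{25}\cos3t+\frac{12}{25}\sin3t$. Hence the function
\[
\varepsilon\mapsto\int_0^{2\pi}\Big(|\cos t+\varepsilon\cos3t|^p-\big|\cos t+\varepsilon(\tfrac9{25}\cos3t+\tfrac{12}{25}\sin3t)\big|^p\Big)\dd t
\]
is nonnegative and vanishes at $0$, so its derivative at $0$ is zero. The sine term contributes nothing to this derivative, by symmetry. Using $\cos3t=4\cos^3t-3\cos t$, we find that the derivative equals
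\[
\frac{16p}{25}\int_0^{2\pi}\big(4|\cos t|^{p+2}-3|\cos t|^p\big)\dd t=\frac{16p}{25}\cdot\frac{p-2}{p+2}\int_0^{2\pi}|\cos t|^p\dd t>0 .
\]
This contradiction proves the claim. Now $b_0=2/\|g_0\|_{(q')}<2$ gives $\|g\|_{(2)}<1=\|g\|_{(q)}$. By log-convexity, $q_*=q$.

By Theorem \ref{th:main}(a) and \cite[Theorem 1(a)]{Z}, each of these systems is uniformly iISS over $\ell_{\inf}(\delta)$ for large $\delta$. By Theorem \ref{th:true}, it has a linear gain. Yet no flow exponent below two is attainable with positive rate throughout the family, even if the impulse gain is unrestricted.

\begin{example}
For $l\in\{2,3\}$, consider the system without impulses
\[
\ddot z+2\dot z+z=b_0\,\dot z(t-r),\qquad \dot x_3=-x_3+w(t)\,\dot z(t-r)^l .
\]
Let $p_*\in(2,\infty)$ be the value for the oscillator, which can be prescribed by Example \ref{ex2}. The system is iISS with linear gain. If $p_*>l$, a split functional with $\mu>0$ and $\chi(s)=O(s^q)$ exists if and only if $q>p_*/(p_*-l)$. If $p_*\le l$, there is no split functional with $\mu>0$, whatever the gain.
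\end{example}

The functional of Theorem \ref{th:main}(a) shows that the oscillator is exponentially stable. Solving for $x_3$ gives, for some $\lambda>0$,
\[
\|x(t)\|\le Ke^{-\lambda(t-t_0)}\Big(\|\varphi\|_\tau+\|\varphi\|_\tau^l\int_{t_0}^t|w|\Big).
\]
Applying $ab\le a^2+b^2$ to the last term and taking square roots gives iISS with $\gamma(s)=s$.

If $l<p<p_*$, add $|x_3|$ to the oscillator's functional of degree $p$. The term $-\varepsilon|y|^p$ in \eqref{DV} absorbs $|w||y_2|^l$ by Young's inequality. The resulting flow gain is $Ks^{p/(p-l)}$.

Conversely, take any split functional with $\mu>0$. The unforced flow is linear, so Theorem \ref{th:chain} applies. The restriction of $P$ to the plane $x_3=0$ is contractive for the oscillator. By Lemma \ref{lem}(c), $P(\Lambda e_2)=O(\Lambda^p)$ for every $p<p_*$ close to $p_*$. Using $u=\Lambda e_2$ and $T=1$ in \eqref{cheap}, we get points $y=\Lambda y_0+O(1)$ with $V_1(a,y)\le K\Lambda^p$. The second coordinate of $y_0$ is $b_0/e>0$.

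Apply Theorem \ref{th:spike} with $w=s>0$, a small fixed $\sigma$, and $N=\lceil V_1(a,y)+\chi(s)\rceil$. The third coordinate of \eqref{xi} gives $R\ge h(s\Lambda^l/K-R)$. Hence
\[
s\Lambda^l\le K\big(\Lambda^p+\chi(s)\big)\qquad\text{for all $s>0$ and all large $\Lambda$.}
\]
If $p_*\le l$, then $p<l$, and this fails as $\Lambda\to\infty$. If $p_*>l$, take $p>l$ and $\Lambda^{p-l}=s/(2K)$. We obtain $\chi(s)\gtrsim s^{p/(p-l)}$, and this exponent exceeds $p_*/(p_*-l)$.

For $l=2$ the threshold takes every value in $(1,\infty)$. For $l=3$ and $p_*\le3$, no split functional has a positive rate, although the unforced system is linear and has a quadratic split functional with positive rate.

\section{Conclusions}\label{s6}

Requiring part of a Lyapunov--Krasovskii functional to ignore impulses restricts the input gains that the functional can certify. Under the nondegeneracy conditions of Theorem \ref{th:lower}, the quadratic gain of \cite{Z} is optimal for the criteria as stated there, and separate gains give every exponent above one but not $s^{1+o(1)}$. Under the assumptions of Theorem \ref{th:main}, the $L^p$ gains of the linear delay loop determine the exact threshold for functionals with positive rate. We have not determined the threshold for general reducible loops, nor whether it can exceed two for a bilinear system.

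\end{document}
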